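# Global Soft Addressing for Softmax Attention: From Local Matching to the Optimal Top-K Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft addressing replaces the KV cache by a fixed table of slots and scores a query against a key by the overlap of their distributions over the slots. Xiao, Dong, Li and Xing (2026) proved that this overlap approximates $\exp(q^\top k/\tau)$. Their theorem needs vanishing logits and does not cover the Top-$K$ truncation used in practice. We remove both restrictions and determine the cost. Let queries and keys range over balls in $\mathbb R^d$ with largest logit $B$, and put $L=\log(1/\varepsilon)$. For every $B$, a Product Softmax with a weighted planar codebook has log-error at most $\varepsilon$, before and after truncation to $K_r$ read slots and $K_w$ write slots, with
$$K_rK_w=O_d\Big(\Big(1+\sqrt{BL}+\frac{L}{\log(e+L/B)}\Big)^{2d}\Big).$$
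This order is optimal, jointly in $B$ and $\varepsilon$, among all schemes with affine logits that give the same guarantee. For arbitrary nonnegative addressing on domains $\mathcal Q$ and $\mathcal K$, we prove $K_rK_w\ge e^{-4\varepsilon}\operatorname{vol}(\mathcal Q)\operatorname{vol}(\mathcal K)/(2\pi\tau)^d$, whatever the number of slots. The constant $2\pi$ is sharp.

## 1 Introduction

Softmax attention compares each query with every earlier key, so its cost grows with the context (Vaswani et al., 2017). Vector-quantized attention avoids this growth by writing each key to one slot of a large table (Lingle, 2024). Linear attention writes each key to every coordinate of a fixed state (Katharopoulos et al., 2020). RAM-Net (Xiao et al., 2026a) lies between them: a key writes to a few slots, and a query reads a few. How few can they be if the result is still to be softmax attention?

Xiao, Dong, Li and Xing (2026b) took the first step. They showed that, with a circular codebook, the overlap of the read and write distributions matches the exponential kernel up to a fourth-order error near the origin. They name locality and the restricted projections as limitations. In their stage-by-stage measurements, Top-$K$ truncation, which their theorem does not cover, causes the largest rise in attention error.

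We first make the approximation global. We keep Product Softmax and the shared rank-two projection blocks, change the codewords, and give each codeword a prior weight. The overlap then reaches any accuracy on any bounded domain, and it keeps that accuracy under Top-$K$ truncation.

We then show that the construction is optimal. Known bounds on rank or memory concern the total number of slots, and leave open whether a much larger table would permit sparser access. Our lower bounds do not depend on the size of the table. The first covers all affine logits and matches the construction at every logit scale and accuracy. The second covers all nonnegative address maps. At large logits it is tight up to a factor that does not depend on the dimension.

## 2 Background

Queries lie in $\mathcal Q\subset\mathbb R^d$ and keys in $\mathcal K\subset\mathbb R^d$, with $d=2U$. Unless stated otherwise, these are centered closed balls of radii $R_q,R_k>0$. We write $|\cdot|$ for volume, or for the size of a finite set. For $0<\varepsilon\le1/2$, put
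$$B=\frac{R_qR_k}{\tau},\qquad L=\log\frac1\varepsilon,\qquad \Phi=1+\sqrt{BL}+\frac{L}{\log(e+L/B)}.$$
Constants $c,C>0$ depend only on $d$ and may change from line to line.

### 2.1 Slot Memories: Sparse Address Overlap

An **addressing scheme** has a finite address set $\mathcal A$, read and write weights $r_q(a),w_k(a)\ge0$, and fixed slot gains $g(a)>0$. It selects at most $K_r$ addresses $\mathcal R(q)$ for a query and at most $K_w$ addresses $\mathcal W(k)$ for a key. All maps are measurable. The full and truncated overlaps are
$$\kappa(q,k)=\sum_{a\in\mathcal A}g(a)r_q(a)w_k(a),\qquad \widehat\kappa(q,k)=\sum_{a\in\mathcal R(q)\cap\mathcal W(k)}g(a)r_q(a)w_k(a).$$
**Top-$K$ selection** keeps the largest entries of $r_q$ and of $w_k$. A scheme is **affine** if $r_q$ and $w_k$ are softmax distributions whose logits are affine in $q$ and in $k$. This includes Product Softmax with any number of factors, any projections of $q$ and $k$, and any biases.

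A kernel is **$\varepsilon$-accurate** if its logarithm is within $\varepsilon$ of $q^\top k/\tau$ on $\mathcal Q\times\mathcal K$. It is $\varepsilon$-accurate **up to scaling** if this holds after division by $\alpha(q)\alpha'(k)$, for some positive measurable $\alpha,\alpha'$.

### 2.2 Circular Codes: Local Matching

Xiao et al. (2026b) split $q$ and $k$ into $U$ planar blocks. They score each block against $d_p$ equally spaced unit vectors, with concentration $\beta=\sqrt{2/\tau}$, and take $g=|\mathcal A|$. If all scaled blocks have norm at most $M$ and $\xi=2e^MM^{d_p}/d_p!<1$, they prove
$$|\log\kappa(q,k)-q^\top k/\tau|\le U\Big[\frac{M^4}{4}+\frac{3\xi}{1-\xi}\Big].\tag{1}$$
More codewords on the circle cannot remove the quartic term. For $U=1$, $q=k$, $\beta\|q\|=M$ and $d_p\to\infty$, their formula gives $\log\kappa=\log I_0(2M)-2\log I_0(M)=M^2/2-7M^4/32+O(M^6)$.

## 3 Global Matching and Its Read–Write Cost

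Section 3.1 defines the codebooks. Section 3.2 states the global approximation and its optimality. Section 3.3 treats arbitrary address maps, and Section 3.4 passes from kernels to attention outputs. Complete proofs are in Appendix A.

### 3.1 Discrete-Code Representation via Weighted Soft Addressing

**Weighted codebook.** Take codewords $c_0,\dots,c_{d_p-1}\in\mathbb R^2$ with a positive probability vector $\pi$, and define
$$p(j\mid x)=\frac{\pi_j\exp(c_j^\top x)}{\sum_i\pi_i\exp(c_i^\top x)}.$$
On $\mathcal A=\{0,\dots,d_p-1\}^U$, with $\beta_r\beta_w=1/\tau$, set
$$r_q(a)=\prod_up(a^{(u)}\mid\beta_rq^{(u)}),\quad w_k(a)=\prod_up(a^{(u)}\mid\beta_wk^{(u)}),\quad g(a)=\prod_u\pi_{a^{(u)}}^{-1}.\tag{2}$$
This scheme is affine, and each projection block has rank at most two. A uniform prior on a circle gives the construction of Section 2.2.

**Role of the prior.** The prior adds a bias to the logits and a fixed gain to each slot. Without truncation, a rational prior is equivalent to repeating codewords under the uniform prior. It therefore changes the number of slots but not which kernels can be approximated. The saving is large: a uniform prior gives $\kappa\le|\mathcal A|$, so $\varepsilon$-accuracy would need $e^{B-\varepsilon}$ slots.

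### 3.2 Global Approximation via Truncated Address Overlap

**Theorem 1 (Global approximation at the optimal budget).** *Let $B>0$ and $0<\varepsilon\le1/2$.*

*(a) There is a scheme (2) with Top-$K$ selection for which both $\kappa$ and $\widehat\kappa$ are $\varepsilon$-accurate and*
$$K_rK_w\le C\,\Phi^{2d}.$$
*The same accuracy is attainable with any prescribed budgets satisfying $K_r,K_w\ge CL^d$ and $K_rK_w\ge C(BL)^d$. In both cases $|\mathcal A|\le C\max(K_r,K_w)$.*

*(b) Take any affine scheme, with any number of slots and any selection rule. If $\kappa$ and $\widehat\kappa$ are $\varepsilon$-accurate up to the same scaling, then*
$$K_rK_w\ge c\,\Phi^{2d}.$$

*Proof sketch.* Put $x=\beta_rq$ and $y=\beta_wk$. The full overlap in (2) is $Z(x+y)/(Z(x)Z(y))$, where $Z$ is the moment generating function of the prior. For a Gaussian prior this equals $e^{x^\top y}$. We discretize the Gaussian by Gauss–Hermite nodes when $B\le L$ and by a lattice otherwise. On the lattice, only codewords close to $x+y$ matter. They lie within about $\|y\|$ of $x$ and within about $\|x\|$ of $y$, so Top-$K$ retains them.

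For (b), most query–key pairs have a window on which both log-normalizers are nearly affine. On that window, the selected slots with suitable slopes approximate $e^{x^\top y}$ so closely that a rank bound forces many of them to be present. Each slot has suitable slopes on only a bounded amount of the domain, measured in window volumes. Double counting finishes the proof. ∎

For $B\ge L$ the optimal product is $\Theta_d((B\log(1/\varepsilon))^d)$, and the ratio $\beta_r/\beta_w$ decides how it is divided between reads and writes. Equal budgets need $O((BL)^{d/2})$ slots. Sparse writes with $K_w=O(L^d)$ need $K_r=O(B^d)$. By comparison, rounding keys to a net uses order $(B/\varepsilon)^d$ slots.

The theorem also improves (1) in the local regime. With $d_p=n^2$ Gauss–Hermite codewords,
$$|\log\kappa(q,k)-q^\top k/\tau|\le\frac{4(2B)^n}{n!}\qquad\text{whenever }\frac{(2B)^n}{n!}\le\frac12.\tag{3}$$
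For $n=2$ the codebook is the circular one with $d_p=4$, up to rotation and scale, and $B^2$ corresponds to the order $M^4$. Nine codewords give order $M^6$, and $n^2$ give order $M^{2n}$.

### 3.3 Arbitrary Address Maps via a Volume Bound

The next theorem drops the affine form and makes no assumption on the full overlap. It covers learned nonlinear routers, hard quantizers, and renormalization after Top-$K$.

**Theorem 2 (Volume bound).**

*(a) Let $\mathcal Q,\mathcal K$ be any measurable sets of finite volume. If $\widehat\kappa$ is $\varepsilon$-accurate up to scaling at almost every pair, for some $\varepsilon\ge0$, then*
$$K_rK_w\ \ge\ e^{-4\varepsilon}\,\frac{|\mathcal Q|\,|\mathcal K|}{(2\pi\tau)^d}.\tag{4}$$

*(b) For balls, fix $d$ and $0<\varepsilon\le1/2$, and let $B\to\infty$. There are affine Top-$K$ schemes with $\varepsilon$-accurate $\widehat\kappa$ and*
$$K_rK_w\le\big(64\varepsilon^{-2}+o(1)\big)\frac{|\mathcal Q|\,|\mathcal K|}{(2\pi\tau)^d}.$$
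*Hence no smaller constant can replace $2\pi$ in (4) for all $d$.*

*(c) For balls and $0<\varepsilon\le1/2$, all positive integers $K_r,K_w$ with $K_rK_w\ge C_{d,\varepsilon}(1+B)^d$ admit a scheme with $\varepsilon$-accurate $\widehat\kappa$.*

*Proof sketch.* All terms are nonnegative, so no slot may exceed the target by more than $e^\varepsilon$. A slot's share of the target is therefore $e^{\varepsilon-G}$, where $G\ge0$ is a bilinear form plus separate functions of $q$ and $k$. For imaginary $z$, the kernel $e^{-zG}$ is a Fourier transform between two phase multiplications. The maximum principle carries Plancherel's bound from the imaginary axis to $z=1$. This bounds how much of $\mathcal Q\times\mathcal K$ one slot can serve, and summing over slots gives (4). Part (b) uses a well-chosen $d$-dimensional lattice as a single codebook. ∎

At fixed dimension and accuracy, the product $K_rK_w$ thus decides feasibility up to a constant factor. This holds over the whole range from quantization ($K_w=1$) to dense linear attention.

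### 3.4 Attention Outputs via Slot Aggregation

Let $m_t(a)$ be the cumulative truncated write mass of slot $a$, and $s_t(a)$ the weighted mean of the values written to it. The mass-aware readout of Xiao et al. (2026b), with gains included, is
$$\widehat o_t=\frac{\sum_{a\in\mathcal R(q_t)}g(a)r_{q_t}(a)m_t(a)s_t(a)}{\sum_{a\in\mathcal R(q_t)}g(a)r_{q_t}(a)m_t(a)}=\frac{\sum_{i\le t}\widehat\kappa(q_t,k_i)v_i}{\sum_{i\le t}\widehat\kappa(q_t,k_i)}.$$
Let $o_t$ be the output of softmax attention.

**Corollary 3.** *Take values in $[0,1]$. The schemes of Theorem 1(a) satisfy $|\widehat o_t-o_t|\le\tanh(\varepsilon/2)$ on every context of every length. Conversely, if a scheme's readout is defined and has error at most $\delta<1$ on every context, then*
$$K_rK_w\ge\Big(\frac{1-\delta}{1+\delta}\Big)^4\frac{|\mathcal Q|\,|\mathcal K|}{(2\pi\tau)^d}.$$

## 4 Consequences for Weight Migration

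**Initialization.** The codebook in (2) folds into a teacher's query and key projections just as the circular one does. If reads are not truncated, the read bias cancels against the gain, and the only addition to the mass-aware model is a write bias. For $K_r\ge K_w$, reading every slot costs only a constant factor more, by Theorem 1(a).

**Limit of a fixed budget.** For balls and $K_r=K_w=K$, inequality (4) reads
$$K\ge e^{-2\varepsilon}\,\frac{(B/2)^U}{U!}.$$
The default setting of Xiao et al. (2026b) is $U=5$ and $K=32$. With that budget, uniform accuracy on ten-dimensional balls requires $B<10.5\,e^{0.4\varepsilon}$, for any router and any number of slots.

## 5 Related Work

### 5.1 Sparse Memories and Kernel Approximation

Sparse reads and writes appear in Rae et al. (2016) and RAM-Net, and Dennis et al. (2026) address slots by sign patterns. The Gaussian identity behind our codebooks is the one used by Performer (Choromanski et al., 2021). Dao et al. (2017) applied Gaussian quadrature to kernel features, and Parashar et al. (2026) study positive Gaussian features on grids. Our lattice estimates are those of the smoothing parameter (Micciancio and Regev, 2007) and the flatness factor (Ling et al., 2014). The averaging over lattices also follows the latter work. We use these tools to control the softmax normalizers and both Top-$K$ truncations together.

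### 5.2 Lower Bounds for Efficient Attention

The closest bounds are those of Sui et al. (2026). They approximate attention matrices in row-wise $\ell_1$ error with rank $O_d((1+B/\varepsilon^2)^{d/2})$, and show that the exponent $d/2$ is sharp at fixed $\varepsilon$. Theorem 1(a) has the same exponent with logarithmic dependence on $1/\varepsilon$. Their grid instances are close to the identity matrix, which has full rank but needs only one read and one write per token.

Opazo (2026) bounds the feature rank of nonnegative kernels, and Chen et al. (2026) bound streaming space. These results also concern total size. Huang and Chen (2026) give fixed-dimensional data structures built from the given keys, which fall outside our model.

Viewing row and column sparsity as query and update cost is standard in data structures (see Kumar and Volk, 2019). Bounding what one stored sum can contribute follows the pattern of semigroup lower bounds (Fredman, 1981). Lemma 5 is proved by the method of analytic families of operators (Stein, 1956), although we know no reference for its statement. Lemma 6 uses sections of convex functions, a tool from Monge–Ampère theory.

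## 6 Conclusion and Limitations

Address overlap approximates softmax attention on every bounded domain, also under Top-$K$ truncation, and we have determined the order of the read–write product that this requires. The constants in Theorem 1 depend on $d$ and are not optimized. The sharp dependence on $\varepsilon$ is proved for affine schemes whose full overlap is also accurate, and remains open for arbitrary address maps. The lower bounds concern nonnegative weights and uniform accuracy, so signed features, bounded context lengths or structured data may be cheaper. We do not analyze forgetting gates and report no experiments.

## A Full Proofs

We write $\mathbb B(z,\rho)$ for a closed Euclidean ball and $\omega_d=|\mathbb B(0,1)|$. We use the theorem of John (1948): every convex body contains an ellipsoid whose dilate by $d$ about its center contains the body. For an origin-symmetric body, the ellipsoid can be centered at the origin.

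### A.1 Proof of Theorem 1(a) for Small Logits

Take the $n$-point Gauss rule for the standard normal law. It is symmetric, has positive weights, and is exact through degree $2n-1$. By its remainder formula, it does not overestimate the integral of a polynomial whose $2n$-th derivative is nonnegative. So all its even moments are at most the Gaussian ones. With $\zeta=z^2/2$, its moment generating function $Z_n$ satisfies
$$e^{\zeta}\Big(1-\frac{\zeta^n}{n!}\Big)\le\sum_{j<n}\frac{\zeta^j}{j!}\le Z_n(z)\le e^\zeta.$$

Use the product of two such rules as the planar codebook and prior, with $\beta_r=\sqrt B/R_q$ and $\beta_w=\sqrt B/R_k$. For $x=\beta_rq$, $y=\beta_wk$ and $Z(z)=\prod_iZ_n(z_i)$, definition (2) gives $\kappa=Z(x+y)/(Z(x)Z(y))$.

Put $\xi=(2B)^n/n!$ and suppose $\xi\le1/2$. If $\|z\|\le2\sqrt B$, then $\sum_i(z_i^2/2)^n\le(2B)^n$, and hence
$$1-\xi\le Z(z)e^{-\|z\|^2/2}\le1.$$
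Therefore $|\log\kappa-x^\top y|\le-2\log(1-\xi)\le4\xi$, which is (3).

Now let $B\le L$, $\ell=\log(e+L/B)$ and $n=\lceil8eL/\ell\rceil\le C\Phi$. Since $4L/B\ge e^\ell$, we have $n/(2eB)\ge e^\ell/\ell\ge e^{\ell/2}$. Thus
$$\xi\le(2eB/n)^n\le\varepsilon^{4e}\le\varepsilon/4.$$
Taking $K_r=K_w=|\mathcal A|=n^d$ proves the first claim of Theorem 1(a) for $B\le L$.

### A.2 Lattice Codebooks and the Rest of Theorem 1(a)

Let $\varphi$ be the standard normal density on $\mathbb R^d$. Put $\delta=\varepsilon/8$ and $s=2\sqrt{\log(2^{d/2+1}/\delta)}$. For a lattice $\Lambda$ with dual $\Lambda^*$, let
$$\operatorname{fl}(\Lambda)=\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\|\xi\|^2}.$$

**Lemma 4.** *Let $\Lambda$ have covolume $V$, covering radius $\mu$, and $\operatorname{fl}(\Lambda)\le\delta$. Let $\beta_r\beta_w=1/\tau$, $\beta_rR_q\le\rho_1$ and $\beta_wR_k\le\rho_2$. Take a finite $\mathcal A\subset\Lambda$ containing $\Lambda\cap\mathbb B(0,\rho_1+\rho_2+s)$, with prior $\pi\propto\varphi$ and gain $g=1/\pi$. Put $r_q(a)\propto\pi(a)e^{\beta_ra^\top q}$ and $w_k(a)\propto\pi(a)e^{\beta_wa^\top k}$. Under Top-$K$ selection, both overlaps are $\varepsilon$-accurate provided that*
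$$K_r\ge\omega_d(\rho_2+s+\mu)^d/V,\qquad K_w\ge\omega_d(\rho_1+s+\mu)^d/V.\tag{5}$$

*Proof.* For $E\subset\Lambda$, put $\Theta_E(z)=V\sum_{a\in E}\varphi(a-z)$. Poisson summation gives $|\Theta_\Lambda-1|\le\delta$. The same bound holds with $\varphi$ replaced by the density $\varphi_2$ of $N(0,2I)$, whose Fourier transform is smaller.

For $\|z\|>s$ we have $\varphi(z)\le2^{d/2}e^{-s^2/4}\varphi_2(z)=\frac\delta2\varphi_2(z)$. So lattice points outside $\mathbb B(z,s)$ contribute at most $\delta$ to $\Theta_\Lambda(z)$, and
$$1-2\delta\le\Theta_E(z)\le1+\delta\qquad\text{whenever }E\supset\Lambda\cap\mathbb B(z,s).\tag{6}$$

With $x=\beta_rq$ and $y=\beta_wk$, completing the square gives $r_q(a)=V\varphi(a-x)/\Theta_{\mathcal A}(x)$ and $w_k(a)=V\varphi(a-y)/\Theta_{\mathcal A}(y)$. For every $E\subset\mathcal A$, it also gives
$$\sum_{a\in E}g(a)r_q(a)w_k(a)=e^{x^\top y}\,\frac{\Theta_E(x+y)\,\Theta_{\mathcal A}(0)}{\Theta_{\mathcal A}(x)\,\Theta_{\mathcal A}(y)}.\tag{7}$$

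Top-$K$ selects the addresses nearest to $x$ and those nearest to $y$. By comparing volumes of Voronoi cells, a ball of radius $\rho$ holds at most $\omega_d(\rho+\mu)^d/V$ lattice points. By (5), $\mathcal R(q)$ therefore contains $\mathcal A\cap\mathbb B(x,\rho_2+s)$, and $\mathcal W(k)$ contains $\mathcal A\cap\mathbb B(y,\rho_1+s)$. Both sets contain $\Lambda\cap\mathbb B(x+y,s)$.

Thus (6) applies to all four factors in (7), both for $E=\mathcal A$ and for $E=\mathcal R(q)\cap\mathcal W(k)$. The log-error is at most $2\log\frac{1+\delta}{1-2\delta}\le8\delta$. ∎

Take $\Lambda=\Delta\mathbb Z^d$, with $\Delta$ defined by $e^{-2\pi^2/\Delta^2}=\delta/(6d)$. Then $\operatorname{fl}(\Lambda)\le(1+\delta/(2d))^d-1\le\delta$. Let $\mathcal A$ consist of the lattice points in the centered cube of half-side $\rho_1+\rho_2+s$. The cube and the prior factor over the planar blocks, so the scheme has the form (2).

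We have $1/\Delta\le C\sqrt L$ and $s+\mu\le C\sqrt L$. So there is $C_1=C_1(d)$ such that, for $\rho_1,\rho_2\ge\sqrt L$, condition (5) follows from
$$K_r=C_1(\rho_2\sqrt L)^d,\qquad K_w=C_1(\rho_1\sqrt L)^d.$$
Given budgets with $K_r,K_w\ge C_1L^d$ and $K_rK_w\ge C_1^2(BL)^d$, define $\rho_1,\rho_2$ by these equations. Then $\rho_i\ge\sqrt L$ and $\rho_1\rho_2\ge B$. Lemma 4 applies with $\beta_r=\rho_1/R_q$ and $\beta_w=1/(\tau\beta_r)$. Counting the points of the cube gives $|\mathcal A|\le C\max(K_r,K_w)$.

For $B\ge L$, the choice $K_r=K_w=\lceil C_1(BL)^{d/2}\rceil$ has $K_rK_w\le C\Phi^{2d}$. This completes the proof of Theorem 1(a). ∎

### A.3 Proof of Theorem 2

**Lemma 5.** *Let $X,Y\subset\mathbb R^d$ be measurable, and let $f:X\to\mathbb R$ and $h:Y\to\mathbb R$ be measurable. Suppose $G(x,y)=f(x)+h(y)-x^\top y\ge0$ almost everywhere. Then the integral operator with kernel $e^{-G}$ has norm at most $(2\pi)^{d/2}$ from $L^2(X)$ to $L^2(Y)$.*

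*Proof.* Take $\phi\in L^1\cap L^2(X)$ and $\psi\in L^1\cap L^2(Y)$, and define
$$J(z)=\iint e^{-zG(x,y)}\phi(x)\psi(y)\,dx\,dy.$$
Since $G\ge0$, the function $J$ is bounded and continuous on $\operatorname{Re}z\ge0$, and holomorphic in the interior. For real $t\neq0$,
$$J(it)=\iint e^{itx^\top y}\,(e^{-itf}\phi)(x)\,(e^{-ith}\psi)(y)\,dx\,dy.$$
Plancherel's theorem gives $|J(it)|\le(2\pi/|t|)^{d/2}\|\phi\|_2\|\psi\|_2$.

Hence $z^{d/2}J(z)$ grows at most polynomially in the half-plane and is bounded by $(2\pi)^{d/2}\|\phi\|_2\|\psi\|_2$ on its boundary. By the Phragmén–Lindelöf principle, the same bound holds at $z=1$. The kernel is nonnegative, so monotone convergence extends the bound to all of $L^2$. ∎

**Part (a).** Absorb the gains, the scaling and the selection indicators into $r$ and $w$. Let $\mathcal Q_a=\{q:r_q(a)>0\}$ and $\mathcal K_a=\{k:w_k(a)>0\}$. The budgets give
$$\sum_a|\mathcal Q_a|\le K_r|\mathcal Q|,\qquad\sum_a|\mathcal K_a|\le K_w|\mathcal K|.$$
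The shares $p_a(q,k)=r_q(a)w_k(a)e^{-q^\top k/\tau}$ are nonnegative, and their sum lies in $[e^{-\varepsilon},e^\varepsilon]$ almost everywhere. So $G=\varepsilon-\log p_a$ is nonnegative almost everywhere on $\mathcal Q_a\times\mathcal K_a$. It has the form in Lemma 5 with $x=q/\sqrt\tau$ and $y=-k/\sqrt\tau$. Testing the operator on indicator functions gives
$$\iint p_a\,dq\,dk\le e^\varepsilon(2\pi\tau)^{d/2}\sqrt{|\mathcal Q_a||\mathcal K_a|}.$$
Summing over $a$ and applying Cauchy–Schwarz yields
$$e^{-\varepsilon}|\mathcal Q||\mathcal K|\le e^\varepsilon(2\pi\tau)^{d/2}\sqrt{K_rK_w|\mathcal Q||\mathcal K|},$$
which is (4).

**Part (b).** For $d\ge2$ and integrable $F\ge0$, the theorem of Siegel (1945) states that $\sum_{\xi\in\Gamma\setminus\{0\}}F(\xi)$ has mean $V\int F$ over Haar-random lattices $\Gamma$ of covolume $1/V$. Take $F(\xi)=e^{-2\pi^2\|\xi\|^2}$ and $V=\delta(2\pi)^{d/2}$, with $\delta=\varepsilon/8$. The mean is then $\delta$. So some lattice $\Lambda=\Gamma^*$ of covolume $V$ has $\operatorname{fl}(\Lambda)\le\delta$.

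Apply Lemma 4 with $\rho_1=\rho_2=\sqrt B$. Since $s$ and $\mu$ do not depend on $B$, we may take
$$K_rK_w=(1+o(1))\frac{\omega_d^2B^d}{\delta^2(2\pi)^d}.$$
Finally, $\omega_d^2B^d=|\mathcal Q||\mathcal K|/\tau^d$.

**Part (c).** If both budgets are at least $CL^d$, use Theorem 1(a). Otherwise, by symmetry, assume $K_w<CL^d$. For large enough $C_{d,\varepsilon}$ we then have $K_r\ge(1+2B/\varepsilon)^d$. The ball $\mathcal K$ has an $(\varepsilon\tau/R_q)$-net of at most that size. Use it as $\mathcal A$, with $g=1$. Write each key with weight one to a nearest net point, and read every address with $r_q(a)=e^{q^\top a/\tau}$. ∎

### A.4 Windows of a Convex Log-Normalizer

Let $f$ be smooth and convex on $\mathbb R^d$, let $Q$ be a closed ball, and let $T>0$. For a slope $y\in\mathbb R^d$, define
$$G_y(x)=f(x)-y^\top x-\min_{x'\in Q}\big(f(x')-y^\top x'\big),\qquad S_y=\{x\in Q:G_y(x)\le T\}.$$
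The section $S_y$ is a convex body that depends continuously on $y$. Call $y'$ **near** $y$ if $(y'-y)^\top x\le T/2$ for all $x\in S_y-S_y$. For $q\in Q$, write $S(q)=S_{\nabla f(q)}$, and note that
$$G_{\nabla f(q)}(q+x)=f(q+x)-f(q)-\nabla f(q)^\top x\ge0.$$

**Lemma 6.**

*(i) For every $y'\in\mathbb R^d$,*
$$\int_Q\frac{\mathbf 1[y'\text{ near }\nabla f(q)]}{|S(q)|}\,dq\le4^d.$$

*(ii) For every $\theta\in(0,1]$ there is $\lambda=\lambda(d,\theta)\in(0,1)$ with the following property. Put $X_q=\lambda(S(q)-S(q))$. Call $q$ **good** if $q+X_q\subset Q$ and $G_{\nabla f(q)}\le\theta\lambda T$ on $q+X_q$. Then the good points have volume at least $|Q|/2$.*

*Proof.* Dividing $f$ by $T$, we may assume $T=1$. Let $S_y^+=\{x\in Q:G_y(x)\le2\}$, and let $x_0$ minimize $G_y$ on $Q$. By convexity,
$$x_0+\frac{x-x_0}{\max(1,G_y(x))}\in S_y\qquad(x\in Q).$$
In particular, $|S_y^+|\le2^d|S_y|$.

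Suppose $y'$ is near $y$. Then $|(y'-y)^\top(x-x_0)|\le\frac12\max(1,G_y(x))$ on $Q$. It follows that
$$G_{y'}(x)=G_y(x)-(y'-y)^\top(x-x_0)+m\qquad\text{with }0\le m\le\tfrac12.$$
If $G_y(x)\le1$, then $G_{y'}(x)\le2$. If $G_y(x)>2$, then $G_{y'}(x)>1$. Therefore
$$S_y\subset S_{y'}^+,\qquad S_{y'}\subset S_y^+,\qquad 2^{-d}\le|S_{y'}|/|S_y|\le2^d.\tag{8}$$
Every $q$ counted in (i) thus lies in $S_{y'}^+$ and has $|S(q)|\ge4^{-d}|S_{y'}^+|$. This proves (i).

*Bad points for one slope.* Let $D$ be the set of points of $Q$ that are not good. Let $D(y')$ be the set of $q\in D$ for which $y'$ is near $\nabla f(q)$. We claim that, for $\lambda$ small in terms of $d$,
$$|D(y')|\le C\theta^{-1}\sqrt\lambda\,|S_{y'}|.\tag{9}$$
Put $W=S_{y'}^+$ and $G=G_{y'}$. By (8), each $q\in D(y')$ lies in $W$ and has $X_q\subset\lambda(W-W)$. The claim compares two volumes, so we may change affine coordinates to arrange $\mathbb B(0,1)\subset W\subset\mathbb B(0,d)$. Then $X_q\subset\operatorname{conv}\{\pm\eta e_i\}$, where $\eta=2d^{3/2}\lambda$.

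Let $\sigma=\sqrt\lambda$, and take $\lambda$ small enough that $\eta\le\sigma/2$. The body $W_0=(1-\sigma)W$ satisfies $|W\setminus W_0|\le d\sigma|W|$ and $W_0+\mathbb B(0,\sigma)\subset W$. Since $0\le G\le2$ on $W$, convexity gives $\|\nabla G\|\le4/\sigma$ within distance $\sigma/2$ of $W_0$. For $q\in W_0$, set
$$\Delta_i(q)=G(q+\eta e_i)+G(q-\eta e_i)-2G(q)=\int_{-\eta}^{\eta}(\eta-|z|)\,\partial_i^2G(q+ze_i)\,dz\ \ge0.$$
The integral of $\Delta_i$ along a chord of $W_0$ parallel to $e_i$ is at most $8\eta^2/\sigma$. Hence $\int_{W_0}\Delta_i\le C\lambda^{3/2}$.

The number $\Delta_i(q)$ is also the second difference of $G_{\nabla f(q)}$, which is nonnegative and vanishes at $q$. So $G_{\nabla f(q)}(q\pm\eta e_i)\le\Delta_i(q)$. By convexity, each $q\in D(y')\cap W_0$ must have $\Delta_i(q)>\theta\lambda$ for some $i$. Markov's inequality and $\omega_d\le|W|\le2^d|S_{y'}|$ now give (9).

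*Integration over slopes.* The function $(x,y)\mapsto G_y(x)$ satisfies the hypothesis of Lemma 5 on $Q\times\mathbb R^d$. Also $|S_y|\le e\int_Qe^{-G_y}$. Applying the operator to $\mathbf 1_Q$ gives
$$\int_{\mathbb R^d}|S_y|^2\,dy\le e^2(2\pi)^d|Q|.\tag{10}$$
The slopes near $y$ form a translate of the polar body $\frac12(S_y-S_y)^\circ$. By John's theorem, its volume is at least $c/|S_y|$. Together with (8), this shows that $\int\mathbf 1[y'\text{ near }y]\,|S_{y'}|\,dy'\ge c$. Put $y=\nabla f(q)$ and integrate over $q\in D$. By (9) and (10),
$$c|D|\le\int|S_{y'}|\,|D(y')|\,dy'\le C\theta^{-1}\sqrt\lambda\,|Q|.$$
A small enough $\lambda$ gives $|D|\le|Q|/2$. ∎

### A.5 Rank on a Window

For $t\ge2$ and $0<b\le t$, put
$$\nu(b)=1+\frac{t}{\log(e^2t/b)}.$$
The function $\sqrt b\,\log(e^2t/b)$ increases on $(0,t]$, so $\nu(b)/\sqrt b$ decreases there.

**Lemma 7.** *Let $X,Y$ be origin-symmetric convex bodies with $|x^\top y|\le b_*\le t$ on $X\times Y$. If a kernel $\sum_{j=1}^N\phi_j(x)\psi_j(y)$ differs from $e^{x^\top y}$ by less than $e^{-4dt}$ on $X\times Y$, then*
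$$N\ge c\,\big(\nu(b_*)^2/b_*\big)^{d/2}\sqrt{|X||Y|}.$$

*Proof.* First consider $e^{b\xi\zeta}$ on $[0,1]^2$, with $0<b\le t$. Let $n=\lfloor\nu(b)\rfloor\le t$. At the points $\xi=j/n$ and $\zeta=l/n$, for $0\le j,l<n$, we obtain the Vandermonde matrix $E_b=(z_l^j)$ with $z_l=e^{bl/n^2}$.

Row $l$ of its inverse lists the coefficients of a Lagrange polynomial. As in Gautschi (1962), the absolute sum of that row is at most
$$\prod_{l'\ne l}\frac{1+z_{l'}}{|z_l-z_{l'}|}\le\frac{e^b(2n^2/b)^{n-1}}{l!\,(n-1-l)!}\le e^b\Big(\frac{4en}{b}\Big)^{n-1}\le e^{3t}.$$
The middle step uses $l!(n-1-l)!\ge(n-1)!/2^{n-1}$ and $n^{n-1}/(n-1)!\le e^{n-1}$. The last uses $n-1\le t/\log(e^2t/b)$ and $\log(4et/b)\le2\log(e^2t/b)$.

Next, let $P\mathbb B(0,1)\subset X$ and $P'\mathbb B(0,1)\subset Y$ be John ellipsoids. By a singular value decomposition, we may assume that $P^\top P'$ is diagonal with entries in $(0,b_*]$. Restrict to $x=P\xi/\sqrt d$ and $y=P'\zeta/\sqrt d$, with $\xi,\zeta\in[0,1]^d$. The exponential kernel becomes $\prod_ie^{b_i\xi_i\zeta_i}$, where $0<b_i\le b_*$ and $\prod_ib_i\ge c|X||Y|$.

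On the product grid, its matrix is $\bigotimes_iE_{b_i}$. The inverse has row-sum norm at most $e^{3dt}$. The error matrix has row-sum norm less than $t^de^{-4dt}\le e^{-3dt}$. The approximating matrix is therefore invertible, and
$$N\ge\prod_i\lfloor\nu(b_i)\rfloor\ge2^{-d}\Big(\frac{\nu(b_*)}{\sqrt{b_*}}\Big)^d\prod_i\sqrt{b_i}.\qquad∎$$

### A.6 Proof of Theorem 1(b)

Rescale the queries so that $\tau=1$. Put $A=8d+10$ and $t=L/A$, and let $t_0=t_0(d)\ge2$ be a large constant.

If $t<t_0$, then $\Phi\le C(1+\sqrt B)$. Theorem 2(a) gives $K_rK_w\ge\max(1,cB^d)$, which suffices. From now on assume $t\ge t_0$, so that $8\varepsilon\le1$.

**Two convex potentials.** Let $u_a$ and $u_a'$ be the slopes of the read and write logits. Absorb the gains and biases into constants $\chi_a>0$, and put
$$\Psi(q,k)=\log\sum_a\chi_a\exp(u_a^\top q+u_a'^\top k).$$
This differs from $\log\kappa$ by a function of $q$ plus a function of $k$. The functions $f(q)=\Psi(q,0)$ and $h(k)=\Psi(0,k)-\Psi(0,0)$ are smooth and convex. Accuracy at the four pairs $(q,k),(q,0),(0,k),(0,0)$ gives
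$$|\Psi(q,k)-f(q)-h(k)-q^\top k|\le4\varepsilon\qquad\text{on }\mathcal Q\times\mathcal K.\tag{11}$$

Take $\theta=1/(4A)$, the corresponding $\lambda$ from Lemma 6, and $T=4L/\lambda$. Then $\theta\lambda T=t$ and $\lambda T/2=2L$. Apply the lemma to $f$ on $\mathcal Q$, with sections $S(q)$ and windows $X_q$. Apply it also to $h$ on $\mathcal K$, with sections $S'(k)$ and windows $Y_k$.

Call a slot $a$ **useful** at $(q,k)$ if all three of the following hold:

- $a\in\mathcal R(q)\cap\mathcal W(k)$;
- $u_a-k$ is near $\nabla f(q)$, for the sections of $f$;
- $u_a'-q$ is near $\nabla h(k)$, for the sections of $h$.

Let $N(q,k)$ be the number of useful slots.

**Counting from above.** For fixed $k$, sum Lemma 6(i) over $a\in\mathcal W(k)$. This gives $\int_{\mathcal Q}N/|S(q)|\,dq\le4^dK_w$. Likewise, $\int_{\mathcal K}N/|S'(k)|\,dk\le4^dK_r$ for fixed $q$. By Cauchy–Schwarz,
$$\iint\frac{N(q,k)}{\sqrt{|S(q)||S'(k)|}}\,dq\,dk\le4^d\sqrt{K_rK_w|\mathcal Q||\mathcal K|}.\tag{12}$$

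**Counting from below.** Fix good points $q$ and $k$. Define a probability vector and centered slopes by
$$P_a=\chi_ae^{u_a^\top q+u_a'^\top k-\Psi(q,k)},\qquad\tilde u_a=u_a-k-\nabla f(q),\qquad\tilde u_a'=u_a'-q-\nabla h(k).$$
Put $F(x)=f(q+x)-f(q)-\nabla f(q)^\top x$, and define $H(y)$ from $h$ in the same way. On $X_q\times Y_k$ we have $0\le F,H\le t$. There, (11) gives
$$\mathcal M(x,y):=\sum_aP_ae^{\tilde u_a^\top x+\tilde u_a'^\top y}=\exp\big(F(x)+H(y)+x^\top y+\mathrm{err}\big),\qquad|\mathrm{err}|\le8\varepsilon.\tag{13}$$
By Cauchy–Schwarz, $1\le\mathcal M(x,-y)\mathcal M(-x,y)\le\exp(4t+2-2x^\top y)$. The windows are symmetric, so $|x^\top y|\le3t$ on $X_q\times Y_k$. Consequently $\mathcal M\le e^{6t}$ there.

We now bound the $P$-mass of the slots that are not useful. Unselected slots have mass $1-\widehat\kappa/\kappa\le2\varepsilon$.

If $u_a-k$ is not near $\nabla f(q)$, then $\max_{x\in X_q}\tilde u_a^\top x>2L$. Choose a $\frac12$-net of $X_q$ in the norm whose unit ball is $X_q$, with at most $5^d$ points. The maximum of a linear function on $X_q$ is at most twice its maximum on the net. So $\tilde u_a^\top x>L$ at some net point. By Markov's inequality and (13) with $y=0$, such slots have mass at most $5^de^{t+1}e^{-L}$.

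The same bound holds for the key slopes. For large enough $t_0$, the slots that are not useful therefore have total mass at most
$$\varepsilon\,(2+2\cdot5^de^{t+1})\le\varepsilon e^{2t}.$$

On $\frac12X_q\times\frac12Y_k$, Cauchy–Schwarz bounds their contribution to $\mathcal M(x,y)$ by $\sqrt{\varepsilon e^{2t}\mathcal M(2x,2y)}\le\sqrt\varepsilon\,e^{4t}$. On this set $|x^\top y|\le t$, so (13) yields
$$\Big|e^{-F(x)-H(y)}\sum_{a\text{ useful}}P_ae^{\tilde u_a^\top x+\tilde u_a'^\top y}-e^{x^\top y}\Big|\le\sqrt\varepsilon\,e^{4t}+16\varepsilon e^t\le2e^{-(4d+1)t}<e^{-4dt}.$$
The approximating kernel is a sum of $N(q,k)$ products. Since $q\pm x\in\mathcal Q$ and $k\pm y\in\mathcal K$, we also have $|x^\top y|\le B$. Moreover $|\frac12X_q|\ge(\lambda/2)^d|S(q)|$, and likewise for $Y_k$. Lemma 7 with $b_*=\min(B,t)$ gives
$$N(q,k)\ge c\,\big(\nu(b_*)^2/b_*\big)^{d/2}\sqrt{|S(q)||S'(k)|}.\tag{14}$$

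**Conclusion.** Good pairs fill at least a quarter of $\mathcal Q\times\mathcal K$, and $|\mathcal Q||\mathcal K|=\omega_d^2B^d$. Combining (12) and (14) gives
$$K_rK_w\ge c\,\big(B\,\nu(b_*)^2/b_*\big)^d.$$

If $B\ge t$, the expression in parentheses is at least $Bt/4$, while $\Phi\le C\sqrt{Bt}$.

If $B<t$, it equals $\nu(B)^2$. In this case $\log(e^2t/B)\le3\log(e+L/B)$ and $\sqrt{BL}\le2L/\log(e+L/B)$, so $\Phi\le C\nu(B)$.

In both cases $K_rK_w\ge c\,\Phi^{2d}$. ∎

### A.7 Proof of Corollary 3

For the logistic function $\sigma$, we have $\sup_z|\sigma(z+\Delta)-\sigma(z)|=\tanh(|\Delta|/4)$. An $\varepsilon$-accurate kernel changes the log-odds of any nonempty proper subset of the tokens by at most $2\varepsilon$. The two attention distributions are therefore within total variation distance $\tanh(\varepsilon/2)$. This is the known softmax perturbation bound (see Sui et al., 2026), and it proves the first claim.

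For the converse, one-token contexts show that $\widehat\kappa>0$. Put $\ell(q,k)=\log\widehat\kappa(q,k)-q^\top k/\tau$. Consider a context with $n$ copies of $k$, each of value one, and $n'$ copies of $k'$, each of value zero. The true and approximate outputs are $\sigma(z)$ and $\sigma(z+\ell(q,k)-\ell(q,k'))$, where $z=\log(n/n')+q^\top(k-k')/\tau$.

These values of $z$ are dense in $\mathbb R$, so $|\ell(q,k)-\ell(q,k')|\le4\operatorname{artanh}\delta$. Let $\log\alpha(q)$ be the midpoint of the essential supremum and infimum of $\ell(q,\cdot)$, which is measurable in $q$. Then $\widehat\kappa/\alpha$ is $\varepsilon$-accurate almost everywhere, with $e^\varepsilon=(1+\delta)/(1-\delta)$. Theorem 2(a) completes the proof. ∎
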